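# Tree-Switching Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration (PI) solves a Markov Decision Problem (MDP) by repeatedly evaluating a policy and switching to actions that improve it. Its classical variants are deterministic and memoryless: the next policy depends only on the current policy and its set of improving actions. For MDPs with $n$ states and 2 actions per state, the best bound known for such a variant is $O(1.6479^n)$ iterations, shown by Kalyanakrishnan, Mall and Goyal [2016] for Batch-Switching PI.

We present Tree-Switching Policy Iteration (TSPI), a family of deterministic, memoryless PI algorithms that spend polynomial time per iteration. Its parameter is a "key", a bit-string of polynomial length that is fixed before the MDP is given. We prove that for every $n$, almost every key yields an algorithm that stops within $O(n^4e^{2\sqrt n})$ iterations on *every* $n$-state, 2-action MDP, from *every* initial policy. With $k$ actions per state, the bound is $k\cdot\exp(O(\sqrt{n\log k}))$. To our knowledge, these are the first subexponential bounds for deterministic, memoryless PI. The proof does not exhibit a particular key.

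## 1 Introduction

A Markov Decision Problem (MDP) [Bellman, 1957; Puterman, 1994] describes an agent that moves randomly between states, influences its movement through actions, and collects rewards on the way. *Planning* is the task of computing the best way to act in a given MDP.

We write an MDP as $M=(S,A,R,T,\gamma)$, with $|S|=n\ge2$ states and $|A|=k\ge2$ actions. Action $a$ at state $s$ earns expected reward $R(s,a)$ and leads to state $s'$ with probability $T(s,a,s')$. The discount factor is $\gamma\in[0,1)$. These are real numbers, with no limit on their precision. A *policy* is a map $\pi:S\to A$, and $\Pi$ is the set of policies. If $r_0,r_1,\dots$ are the rewards earned by following $\pi$ from $s$, the *value* of $s$ is

$$V^\pi(s)\stackrel{\text{def}}{=}\mathbb E\Big[\sum_{t\ge0}\gamma^tr_t\Big].$$

Every MDP has an *optimal* policy, which maximises the values of all states at once.

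Policy Iteration (PI) [Howard, 1960] reaches an optimal policy through a sequence of improving switches, selected by a switching rule. We call a deterministic rule **memoryless** if its choice is a function of the current policy and the set of actions that improve it. Such a rule keeps no record of earlier iterations, and it sees no rewards, probabilities or values. Howard's PI and Simple PI [Melekopoglou and Condon, 1994] are memoryless. So is Batch-Switching PI (BSPI), for which Kalyanakrishnan *et al.* [2016] prove a bound of $O(1.6479^n)$ iterations when $k=2$. We know of no tighter bound for a memoryless rule.

We propose a family of memoryless rules called **Tree-Switching Policy Iteration** (**TSPI**). BSPI ranks the states in one fixed order. In TSPI, the order depends on the current policy through a decision tree, and the tree is encoded by a short key. Our main result (Theorem 8) is that almost every key guarantees

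$$O\big(n^4e^{2\sqrt n}\big)\ \text{ iterations if }k=2,\qquad k\cdot e^{O(\sqrt{n\log k})}\ \text{ iterations in general},$$

simultaneously for all MDPs with $n$ states and $k$ actions. In particular, the guarantee holds for an MDP constructed with full knowledge of the key.

For $k=2$, this worst-case bound is within a polynomial factor of the bound that the randomised Random-Facet algorithm attains in expectation [Gärtner, 2002]. The two obvious ways of fixing that algorithm's random choices do not give our result. If its sequence of coin tosses is fixed, the rule must remember its recursion stack and its place in the sequence. If a single order of the states is fixed, the rule becomes Simple PI, which is exponential whatever the order. We instead attach the choices to sets of policies, so that the current policy identifies the entire stack.

Two qualifications apply. First, TSPI consults the current policy when choosing a state, whereas BSPI consults only the set of improvable states. Second, although a random key is good with probability at least $1-2^{-n^3}$, we have no efficient deterministic way to construct or certify one.

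Section 2 reviews PI and earlier results. Section 3 introduces "bisection trees" and analyses a random tree on a fixed MDP. Section 4 presents TSPI and shows that one succinctly encoded tree serves all MDPs. Section 5 concludes.

## 2 Policy Iteration

This section collects the facts about PI that we need, and then surveys known bounds.

**Policy Evaluation.** The values of $\pi$ are the unique solution of the linear system $V^\pi(s)=Q^\pi(s,\pi(s))$, $s\in S$, where

$$Q^\pi(s,a)\stackrel{\text{def}}{=}R(s,a)+\gamma\sum_{s'\in S}T(s,a,s')V^\pi(s').$$

We count one *iteration* for each policy evaluated.

**Policy Improvement.** The *improving pairs* of $\pi$ form the set

$$\mathbf{IA}(\pi)\stackrel{\text{def}}{=}\{(s,a)\in S\times A:Q^\pi(s,a)>V^\pi(s)\}.$$

To *switch* to $(s,a)$ is to set $\pi(s)$ to $a$ and leave the other states alone. The following theorem is standard, and it also holds when the available actions vary from state to state.

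**Theorem 1** (Policy improvement [Howard, 1960; Puterman, 1994]). *If $\pi'$ is obtained from $\pi$ by switching to a pair in $\mathbf{IA}(\pi)$, then $V^{\pi'}(s)\ge V^\pi(s)$ for all $s$, with strict inequality for some $s$. If $\mathbf{IA}(\pi)=\emptyset$, then $\pi$ is optimal.*

Let $W(\pi)=\sum_sV^\pi(s)$. A *face* is a set of policies of the form $F=\prod_sF_s$, where $\emptyset\ne F_s\subseteq A$. A policy $\pi\in F$ *solves* $F$ if no pair $(s,a)\in\mathbf{IA}(\pi)$ has $a\in F_s$. Applying Theorem 1 to the MDP with action sets $F_s$ gives the following.

**Corollary 2** (Optimality in a face). *Every improving switch strictly increases $W$. A policy in $F$ solves $F$ if and only if it maximises $W$ over $F$.*

**Complexity of Policy Iteration.** For $k=2$, Howard's PI takes $O(2^n/n)$ iterations [Mansour and Singh, 1999], and it can need exponentially many [Zhong and Ye, 2026]. BSPI lowers the upper bound to $O(1.6479^n)$. Gupta and Kalyanakrishnan [2017] extend BSPI to $k$ actions, with a bound of roughly $k^{0.7207n}$. Disser *et al.* [2025] prove superpolynomial lower bounds for classes of rules that see only certain rankings of the improving actions. Polynomial bounds are known when the discount factor is fixed [Ye, 2011] or the transitions are deterministic [Post and Ye, 2013; Qiao *et al.*, 2026].

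Randomisation gives subexponential bounds in expectation. Random-Facet [Kalai, 1992; Matoušek *et al.*, 1996] was adapted to binary choices by Ludwig [1995] and Gärtner [2002]. It makes only improving switches and takes at most $e^{2\sqrt n}$ expected iterations. Zwick [2026] proves a bound of $e^{O(\sqrt{n\log k})}$ for a $k$-action version. For $k=2$, Hansen and Zwick [2026] obtain $e^{\sqrt{(2+o(1))n}}$ with a randomised algorithm that stores earlier policies and jumps back to them, and hence is not a variant of PI. We do not improve these expectation bounds.

The information available to a rule matters. Linear programming has recently been shown to admit a strongly polynomial algorithm [OpenAI, 2026]. A rule with access to $R$ and $T$ could therefore solve the MDP separately, and then move to the solution in at most $n$ improving switches. A memoryless rule has no such shortcut.

## 3 Bisection Trees

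From here on we assume that $k=2^\ell$, and we put $D=n\ell$. This loses no generality. We can pad $A$, at most doubling its size, with actions whose rewards are too low for them ever to be improving. We also fix an order on $S$ and an order on $A$.

We start with an example having three states and two actions, writing policies as bit-strings. Split the policies according to their action at $s_1$. Where this action is **0**, split next on $s_2$ and then on $s_3$. Where it is **1**, split next on $s_3$ and then on $s_2$. Now always switch the improvable state that is split last. If $s_2$ and $s_3$ are both improvable, this rule switches $s_3$ at policy **000**, but $s_2$ at policy **100**. Switching $s_1$ has therefore changed the priorities of the other states, although nothing has been stored.

In general, we consider faces $F$ in which every $|F_s|$ is a power of 2, and define $\dim F=\sum_s\log_2|F_s|$. Thus $\dim\Pi=D$, and a face of dimension 0 is a single policy.

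- A *cut* of $F$ is a pair $(s,H)$ with $H\subset F_s$ and $|H|=|F_s|/2$. It splits $F$ into *halves* $F^0$ and $F^1$, in which $F_s$ is replaced by $H$ and by $F_s\setminus H$, respectively.
- A *bisection tree* on $F$ is a leaf if $\dim F=0$. Otherwise it consists of a cut of $F$ and a bisection tree on each half.
- A *random cut* takes $s$ uniformly among the states with $|F_s|\ge2$, and then takes $H$ uniformly. A *random tree* consists of a random cut and independent random trees on the two halves.

A bisection tree on $F$ defines a memoryless rule. Suppose that $\pi\in F$ does not solve $F$. The faces of the tree that contain $\pi$ form a path from the root to a leaf. Let $G$ be the deepest of them that $\pi$ does not solve, and let $s$ be the state at which $G$ is cut. Since $\pi$ solves its own half of $G$, all its improving pairs within $G$ are at $s$ and lead to the other half. The rule switches $s$ to the first improving action in $G_s$.

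The *run* of the tree from $\pi$ is the sequence of policies visited, starting with $\pi$, until one solves $F$. By Corollary 2, no policy is repeated. The *length* of the run is the number of policies in it.

**Lemma 3** (Decomposition). *Let $F'$ be the half of $F$ containing $\pi$ under the root cut, and let $F''$ be the other half. The run from $\pi$ begins with the run of the subtree on $F'$. If the last policy of this first run solves $F$, nothing follows. Otherwise, the remainder is one run of the subtree on $F''$, starting from a policy $\pi''$ with $W(\pi'')>\max_{F'}W$.*

*Proof.* As long as the current policy does not solve $F'$, its deepest unsolved face belongs to the subtree on $F'$. The rule therefore agrees with the rule of that subtree until $W$ is maximised over $F'$. If $F$ is then unsolved, it is the deepest unsolved face, and the rule makes an improving switch into $F''$. From there it agrees with the subtree on $F''$ until $W$ is maximised over $F''$. This maximum exceeds $\max_{F'}W$, so the policy reached solves $F$. □

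We next bound the expected length of a run. Define

$$B=\begin{cases}e^{2\sqrt n}&\text{if }k=2,\\ e^{100\sqrt{n\ell}}&\text{if }k\ge4.\end{cases}$$

For $k=2$, a random tree simulates Random-Facet, and the next lemma is the bound of Gärtner [2002]. For larger $k$, it has the order that Zwick [2026] obtains for an algorithm that removes actions rather than bisecting them. The idea of ranking faces by their best values is due to Kalai [1992] and Matoušek *et al.* [1996]. We give a full proof, since we need to handle both bisections and ties. We have not optimised the constant 100.

**Lemma 4** (Expected length). *For every MDP, face $F$ and policy $\pi\in F$, the run of a random tree on $F$ from $\pi$ has expected length at most $B$.*

*Proof.* For $a\in F_s$, let $w(s,a)$ be the maximum of $W$ over the policies in $F$ that take $a$ at $s$. Call $a$ *live* at $s$ if $w(s,a)\ge W(\pi)$. The action $\pi(s)$ is always live. List the live actions at $s$ as $a_{s,0},\dots,a_{s,j_s}$ in non-increasing order of $w$, and write $w_{s,i}=w(s,a_{s,i})$. No $j_s$ increases when $F$ shrinks or $W(\pi)$ grows.

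We use the following constants.

- If $k=2$, then $\delta_1=1$, $c=2$ and $\theta=1$.
- If $k\ge4$, then $\delta_i=1/i+\ell(3/4)^i$ for $1\le i<k$, $c=50$ and $\theta=1/2$.

Define the *potential* of $(F,\pi)$ to be

$$x=\sum_{s\in S}\sum_{i=1}^{j_s}\delta_i,$$

and let $f(x)=e^{c\sqrt x}$. For $k\ge4$ we have $\sum_i\delta_i\le\ell+3\ell=4\ell$. Hence $f(x)\le B$ in both cases. We prove by induction on $\dim F$ that the expected length is at most $f(x)$. In dimension 0, the length is $1=f(0)$.

For the inductive step, let $N'$ and $N''$ be the lengths of the two runs in Lemma 3, with $N''=0$ if there is no second run. Given the root cut, the occurrence and the starting policy of the second run depend only on the first subtree. The induction hypothesis therefore applies to both runs.

Let $s$ be the state cut at the root. Define the *index* of the cut to be the least $i$ with $a_{s,i}\in F'_s$. It exists because $\pi(s)$ is live, and it satisfies $\max_{F'}W=w_{s,i}$. If the index is 0, there is no second run. So, conditioned on $j_s=0$, the expected length is at most $f(x)$.

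It remains to condition on $j_s\ge1$. Then $s$ is uniform over the $h\ge1$ states with this property, and $x\ge\delta_1\ge1$. Put $\lambda=c/(2\sqrt x)$ and $m=|F_s|$. Given $s$, the set $F''_s$ is a uniformly random subset of $F_s\setminus\{\pi(s)\}$ of size $m/2$.

*The first run.* Of the $j_s$ live actions at $s$ other than $\pi(s)$, let a fraction $Y$ lie in $F''_s$. Then $\mathbb E[Y\mid s]=(m/2)/(m-1)\ge\theta$. In passing to $F'$, the count $j_s$ falls by at least $Yj_s$. Since $\delta_i\ge1/j_s$ for $i\le j_s$, the potential falls by at least $Y$. Concavity of the square root and convexity of the exponential give

$$f(x-Y)\le f(x)e^{-\lambda Y}\le f(x)\big(1-Y(1-e^{-\lambda})\big).$$

Therefore

$$\mathbb E[N']\le f(x)-\theta(1-e^{-\lambda})f(x).\tag{1}$$

*The second run.* Fix $i\ge1$. The index can equal $i$ only if $j_s\ge i$ and $a_{s,0},\dots,a_{s,i-1}$ all lie in $F''_s$. This is impossible if $i>m/2$. Otherwise, given $s$, its probability is at most

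$$\prod_{u=0}^{i-1}\frac{m/2-u}{m-1-u}\le2^{1-i},$$

because the first factor is at most 1 and the others are at most $1/2$.

List the states $s'$ with $j_{s'}\ge i$ in non-decreasing order of $w_{s',i}$. There are at most $x/\delta_i$ of them. Suppose that $s$ is the $r$-th state in the list, that the index is $i$, and that a second run occurs. That run starts with $W>w_{s,i}$, so each of the first $r$ listed states now has $j_{s'}\le i-1$. Its potential is thus at most $x-r\delta_i$.

Let $\kappa=\big(\sum_i\delta_i\big)\big(\sum_i2^{1-i}/\delta_i\big)$. Since $f$ is increasing and $x\le h\sum_i\delta_i$,

$$\mathbb E[N'']\le\frac1h\sum_{i=1}^{k-1}2^{1-i}\sum_{r=1}^{\lfloor x/\delta_i\rfloor}f(x-r\delta_i)\le\frac1h\sum_{i=1}^{k-1}\frac{2^{1-i}}{\delta_i}\int_0^xf\le\frac\kappa x\int_0^xf.\tag{2}$$

*Adding the two.* By (1) and (2), it suffices to show that

$$\frac{\kappa}{xf(x)}\int_0^xf\le\theta(1-e^{-\lambda}).\tag{3}$$

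If $k=2$, then $\kappa=1$, $\lambda=x^{-1/2}\le1$ and $\int_0^xf=(\sqrt x-\frac12)f(x)+\frac12$. Using $e^{-2/\lambda}\le\lambda/4$, the left side of (3) is

$$\lambda-\frac{\lambda^2}2+\frac{\lambda^2}2e^{-2/\lambda}\le\lambda-\frac{\lambda^2}2+\frac{\lambda^3}8\le\lambda-\frac{\lambda^2}2+\frac{\lambda^3}6-\frac{\lambda^4}{24}\le1-e^{-\lambda}.$$

If $k\ge4$, then $\sum_i2^{1-i}/\delta_i\le(2/\ell)\sum_{i\ge1}(2/3)^i=4/\ell$, so $\kappa\le16$. From $f(y)=(2\sqrt y/c)f'(y)$ we get $\int_0^xf\le(2\sqrt x/c)f(x)$. The left side of (3) is therefore at most $64\lambda/c^2<\lambda/34$. Also $x\ge\delta_1\ge5/2$, so $\lambda<16$. The right side is thus at least $\lambda/(2(1+\lambda))>\lambda/34$. □

To find one tree that suits every MDP, we need long runs to be extremely unlikely. This is where we use the independence of the cuts in different faces.

**Lemma 5** (Exponential tail). *Fix an MDP and an initial policy, and let $N$ be the length of the run of a random tree on $\Pi$. Let $L=\lceil2DB\rceil$. Then $\Pr[N>uL]\le2^{-u}$ for every integer $u\ge0$.*

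*Proof.* The switch made at a policy depends only on the cuts of the faces containing that policy. We may therefore draw the cut of each face at the moment the run first enters it. At that moment, the whole subtree on the face is still undrawn.

By Lemma 3, applied at every level, the visits to any face of the tree are consecutive and form one run of its subtree. So, by Lemma 4, a newly entered face receives at most $B$ visits in expectation, whatever happened earlier.

Condition on any history up to the $t$-th policy $\pi_t$, including the cuts along its path. The $D$ siblings of the non-root faces on this path partition $\Pi\setminus\{\pi_t\}$. A sibling that has already been visited has also been left, so it is never visited again. Every other sibling receives at most $B$ visits in expectation. Hence $\mathbb E[N-t\mid N\ge t]\le DB$.

Markov's inequality gives $\Pr[N\ge t+L]\le\frac12\Pr[N\ge t]$. Apply this with $t=1,1+L,\dots,1+(u-1)L$. □

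## 4 Tree-Switching Policy Iteration

A bisection tree on $\Pi$ has $k^n$ leaves, which is too many to store. TSPI generates only the path that it needs, using hash functions specified by its key. Define

$$\Lambda=\Big\lceil nk(n+1)\big(D+\log_2(8e(n+1))\big)\Big\rceil,\qquad Z=2^\Lambda,\qquad q=Z^{13}.$$

Thus $\Lambda=O(n^3k\log k)$. Let $\mathbb F$ be the field with $q$ elements, represented as strings of $13\Lambda$ bits by means of a fixed irreducible polynomial.

An element $z\in\mathbb F$, read as an integer in $[0,q)$, selects a cut $\mathrm{cut}(F,z)=(s,H)$ as follows. Let $p$ be the number of states with $|F_s|\ge2$. Numbering from 0, the state $s$ is number $z\bmod p$ among these states. The set $H$ is number $\lfloor z/p\rfloor\bmod C_s$ in the lexicographic list of the $C_s=\binom{|F_s|}{|F_s|/2}$ possible sets.

Each cut $(s,H)$ thus corresponds to one residue class modulo $pC_s$. For uniform $z$, its probability is within $1/q$ of $1/(pC_s)$, which is its probability under a random cut.

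A *key* consists of an element $y^\circ\in\mathbb F$ and affine maps

$$g_{d,i}(y)=\alpha_{d,i}\,y+\beta_{d,i},\qquad1\le d\le D,\quad i\in\{0,1,2\},$$

with arbitrary coefficients in $\mathbb F$. It occupies $13\Lambda(6D+1)$ bits, which is $O(n^4)$ when $k=2$.

The maps grow a bisection tree from any face carrying a *tag* in $\mathbb F$. A face $F$ of dimension $d\ge1$ with tag $y$ is split by $\mathrm{cut}(F,g_{d,2}(y))$, and its half $F^i$ receives the tag $g_{d,i}(y)$. TSPI is the rule of the tree grown from $\Pi$ with tag $y^\circ$.

> Algorithm **TSPI**
> **Parameter:** a key $(y^\circ,(g_{d,i}))$.
>
> 1. Start from any $\pi\in\Pi$.
> 2. Compute $\mathbf{IA}(\pi)$. **If** it is empty, **return** $\pi$.
> 3. $F\leftarrow\Pi$; $y\leftarrow y^\circ$.
> 4. **For** $d=D,D-1,\dots,1$:
>    - $(s,H)\leftarrow\mathrm{cut}(F,g_{d,2}(y))$.
>    - Let $i\in\{0,1\}$ be such that $\pi\in F^i$.
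>    - **If** some $a\in F^{1-i}_s$ has $(s,a)\in\mathbf{IA}(\pi)$, take the first such $a$ and set $(s^\star,a^\star)\leftarrow(s,a)$.
>    - $F\leftarrow F^i$; $y\leftarrow g_{d,i}(y)$.
> 5. $\pi(s^\star)\leftarrow a^\star$. **Go to** step 2.

The last assignment to $(s^\star,a^\star)$ occurs at the deepest unsolved face, so this procedure implements the rule of Section 3. Only $\pi$ is carried from one iteration to the next. Step 4 takes a number of bit operations polynomial in $n$ and $k$. By Theorem 1, TSPI returns an optimal policy whatever the key.

We turn to the number of iterations. The *profile* of an MDP is the map $\pi\mapsto\mathbf{IA}(\pi)$. A run depends on the MDP only through its profile, and we first show that there are few profiles. Foniok *et al.* [2014] count the cube orientations arising from linear complementarity problems by the same method.

We use the following form of a theorem of Warren [1968], given by Goldberg and Jerrum [1995]: *if $m\ge v$, then $m$ real polynomials of degree at most $\Delta$ in $v$ variables take at most $(8e\Delta m/v)^v$ distinct sign vectors in $\{-,0,+\}^m$.*

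**Lemma 6** (Number of profiles). *MDPs with $n$ states and $k$ actions have at most $Z$ distinct profiles.*

*Proof.* Regard the numbers $\gamma T(s,a,s')$ and $R(s,a)$ as $v=nk(n+1)$ variables. Let $P_\pi$ be the matrix with entries $\gamma T(s,\pi(s),s')$. In an MDP, $I-tP_\pi$ is nonsingular for all $t\in[0,1]$, so $\det(I-P_\pi)>0$ by continuity. Hence $(s,a)\in\mathbf{IA}(\pi)$ exactly when

$$\det(I-P_\pi)\big(Q^\pi(s,a)-V^\pi(s)\big)>0.$$

By Cramer's rule, the left side is a polynomial of degree at most $n+1$ in the variables. There are $nk\cdot k^n$ such polynomials, and we repeat some of them to obtain $m=vk^n$. Their signs determine the profile. The number of profiles is therefore at most $(8e(n+1)k^n)^v\le Z$. □

Lemmas 5 and 6 already imply that some tree is fast on all MDPs, by a union bound in the manner of Adleman [1978]. We now show that the trees encoded by keys are sufficient. The argument adapts the recursive hashing of Nisan [1992]. It applies because the first run in Lemma 3 passes only a single policy to the second.

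The *outcome* of a run is its last policy together with its length. Fix a profile $\phi$, a face $F$ and a policy $\pi\in F$. Let $\mu_{\phi,F,\pi}$ be the distribution of the outcome under a random tree on $F$. For fixed maps $(g_{d,i})$, let $\nu_{\phi,F,\pi}$ be its distribution under the tree grown from $F$ with a uniformly random tag. Distances between distributions are in total variation.

**Lemma 7** (Keys imitate random trees). *For all but a fraction $1/Z$ of the choices of $(g_{d,i})$, the distance between $\mu_{\phi,F,\pi}$ and $\nu_{\phi,F,\pi}$ is at most $Z^{-3}$ for all $\phi$, $F$ and $\pi$.*

*Proof.* There are at most $2^{nk}$ faces, $2^D$ policies and $4^D$ outcomes. The product of these numbers is at most $2^{4nk}\le Z$. Each face has at most $n2^k\le Z$ cuts.

Fix $\phi$, $F$ and $\pi$, with $\dim F=d\ge1$, and drop these subscripts. Fix also the maps of the levels below $d$. The outcome is then a function of a triple $(y_0,y_1,z)\in\mathbb F^3$, which gives the tags of the two halves and selects the cut. Let $\tilde\nu$ be the distribution of the outcome when this triple is uniform.

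Choose the three maps of level $d$ at random. The $q$ triples

$$\big(g_{d,0}(y),\,g_{d,1}(y),\,g_{d,2}(y)\big),\qquad y\in\mathbb F,$$

are uniform and pairwise independent. For each outcome $o$, the number $\nu(o)$ is thus an average of $q$ pairwise independent indicators with mean $\tilde\nu(o)$. By Chebyshev's inequality,

$$\Pr\big[\,|\nu(o)-\tilde\nu(o)|>Z^{-5}\big]\le Z^{10}/q=Z^{-3}.$$

Over all dimensions, there are at most $Z^2$ choices of $(\phi,F,\pi,o)$. So, except with probability $1/Z$, none of these deviations occurs. Fix maps for which none occurs. Then each $\nu$ is within $Z^{-4}/2$ of the corresponding $\tilde\nu$.

Let $\varepsilon_d$ be the largest distance between $\mu_{\phi,F,\pi}$ and $\nu_{\phi,F,\pi}$ when $\dim F=d$. Clearly $\varepsilon_0=0$. For $d\ge1$, we couple $\tilde\nu$ with $\mu$ in three stages.

1. The root cuts can be made equal except with probability $Z/q$.
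2. Given equal cuts, the outcomes of the first runs can be made equal except with probability $\varepsilon_{d-1}$.
3. Given these agreements, the second runs are either both absent or start from the same policy in the same face. The tag or random subtree used for this run is independent of the earlier stages. The two outcomes can therefore be made equal except with probability $\varepsilon_{d-1}$.

By Lemma 3, agreement at all three stages makes the overall outcomes equal. Hence

$$\varepsilon_d\le Z^{-4}/2+Z/q+2\varepsilon_{d-1}\le Z^{-4}+2\varepsilon_{d-1}.$$

It follows that $\varepsilon_d\le2^dZ^{-4}\le Z^{-3}$ for all $d\le D$. □

Our main result follows from the last three lemmas.

**Theorem 8** (TSPI bound). *Let $n\ge2$ and $k=2^\ell\ge2$. All but a fraction $2^{-n^3}$ of the keys have the following property. On every MDP with $n$ states and $k$ actions, and from every initial policy, TSPI stops after at most $3\Lambda\lceil2DB\rceil$ iterations. This number is*

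$$O\big(n^4e^{2\sqrt n}\big)\ \text{ for }k=2,\qquad\text{and}\qquad k\cdot e^{O(\sqrt{n\log k})}\ \text{ in general}.$$

*Proof.* Fix maps satisfying the conclusion of Lemma 7, and consider one profile and one initial policy. By Lemma 5, the run of a random tree is longer than $3\Lambda L$ with probability at most $2^{-3\Lambda}=Z^{-3}$. By Lemma 7, the run of TSPI is longer than $3\Lambda L$ for at most a fraction $2Z^{-3}$ of the tags $y^\circ$.

By Lemma 6, there are at most $Z^2$ pairs of a profile and an initial policy. So at most a fraction $2/Z$ of the tags fail for some pair. Including the maps excluded by Lemma 7, at most a fraction $3/Z$ of the keys fail. Since $\Lambda\ge2n^3$, this is less than $2^{-n^3}$.

Finally, $3\Lambda L=O(n^4k\log^2k\cdot B)$, which gives both asymptotic forms. □

**Comparison with BSPI.** Table 1 compares Theorem 8, including its constants, with the bound of $33^{n/7}$ for BSPI with batch size 7. These are worst-case guarantees, and they say nothing about speed on typical MDPs.

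Table 1: Base-10 logarithms of the iteration bounds for $k=2$.

| $n$ | BSPI | TSPI |
|---|---|---|
| 70 | 15.2 | 15.8 |
| 140 | 30.4 | 20.0 |
| 350 | 75.9 | 27.5 |
| 700 | 151.9 | 35.4 |

**Effect of the Number of Actions.** The leading factor $k$ in Theorem 8 cannot be dropped for any memoryless rule. Let every action be a self-loop, and let all rewards be zero except at one state. At that state, report to the rule that exactly the actions not yet tried are improving. Rewards that increase in the order in which the rule tries the actions make all these reports true. The rule then takes $k$ iterations.

**Choice of Key.** Whether a given map is a profile can be expressed in the first-order theory of the reals, which is decidable [Tarski, 1951]. The first key with the property in Theorem 8 can therefore be computed from $n$ and $k$ by exhaustive search. This search is impractical, but it shows that no randomness is needed even to set up the algorithm.

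**Role of the Profile Count.** The analysis of BSPI uses only constraints that hold in every *acyclic unique sink orientation* of the cube [Szabó and Welzl, 2001]. In our terms, such an orientation is given by an injective function $W$ on $\Pi$ for which every face has exactly one solving policy, a switch being improving when it raises $W$. These constraints alone cannot give any nontrivial bound for TSPI.

**Proposition 9** (Abstract orientations). *Let $k=2$. For every bisection tree on $\Pi$ and every initial policy, there is an acyclic unique sink orientation on which the run has length $2^n$.*

*Proof.* List the policies recursively. First list the half containing the initial policy, starting from that policy. Then switch the cut state in the last policy listed, and list the other half starting from the result. Let $W$ be the position in the list.

For a face $G$ with more than one policy, consider the deepest face of the tree that contains $G$. Its cut also splits $G$. At the cut state, every policy in the earlier half of $G$ has an improving switch, and no policy in the later half has one. The policies solving $G$ are therefore those solving its later half, and by induction there is exactly one.

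Corollary 2 and Lemma 3 thus hold for $W$. By induction on the tree, the run follows the entire list. □

## 5 Conclusion

We have shown that PI needs neither memory nor run-time randomness to finish in subexponentially many iterations, even when it sees only the current policy and which actions improve it. For 2-action MDPs, TSPI with a suitable fixed key replaces the $O(1.6479^n)$ bound of BSPI by $O(n^4e^{2\sqrt n})$. For $k$ actions, it takes $k\cdot\exp(O(\sqrt{n\log k}))$ iterations. The analysis rests on the fact that MDPs have too few profiles to defeat a typical bisection tree.

Two questions remain. The first is whether a good key can be constructed deterministically in polynomial time. The second is whether a memoryless rule can achieve a smaller exponent, such as the $\sqrt{2n}$ that Hansen and Zwick [2026] attain by returning to stored policies.

## References

[Adleman, 1978] L. Adleman. Two theorems on random polynomial time. In *Proc. FOCS*, 1978.

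[Bellman, 1957] R. Bellman. *Dynamic Programming*. Princeton University Press, 1957.

[Disser *et al.*, 2025] Y. Disser, G. Loho, M. Maat, and N. Mosis. Lower bounds for ranking-based pivot rules. arXiv:2512.16684, 2025.

[Foniok *et al.*, 2014] J. Foniok, B. Gärtner, L. Klaus, and M. Sprecher. Counting unique-sink orientations. *Discrete Applied Mathematics*, 163, 2014.

[Gärtner, 2002] B. Gärtner. The Random-Facet simplex algorithm on combinatorial cubes. *Random Structures and Algorithms*, 20(3), 2002.

[Goldberg and Jerrum, 1995] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[Gupta and Kalyanakrishnan, 2017] A. Gupta and S. Kalyanakrishnan. Improved strong worst-case upper bounds for MDP planning. In *Proc. IJCAI*, 2017.

[Hansen and Zwick, 2026] T. D. Hansen and U. Zwick. An improved randomized algorithm for finding sinks of acyclic unique sink orientations of the binary hypercube. arXiv:2610.22546, 2026.

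[Howard, 1960] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[Kalai, 1992] G. Kalai. A subexponential randomized simplex algorithm. In *Proc. STOC*, 1992.

[Kalyanakrishnan *et al.*, 2016] S. Kalyanakrishnan, U. Mall, and R. Goyal. Batch-switching policy iteration. In *Proc. IJCAI*, 2016.

[Ludwig, 1995] W. Ludwig. A subexponential randomized algorithm for the simple stochastic game problem. *Information and Computation*, 117(1), 1995.

[Mansour and Singh, 1999] Y. Mansour and S. Singh. On the complexity of policy iteration. In *Proc. UAI*, 1999.

[Matoušek *et al.*, 1996] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16, 1996.

[Melekopoglou and Condon, 1994] M. Melekopoglou and A. Condon. On the complexity of the policy improvement algorithm for Markov decision processes. *INFORMS Journal on Computing*, 6(2), 1994.

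[Nisan, 1992] N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 12(4), 1992.

[OpenAI, 2026] OpenAI. Manuscript on strongly polynomial linear programming, 2026. Discussed in J. Fearnley, How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time, arXiv:2612.02217.

[Post and Ye, 2013] I. Post and Y. Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. In *Proc. SODA*, 2013.

[Puterman, 1994] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Qiao *et al.*, 2026] X. Qiao, J. Xu, X. Wang, and T. Yao. Strongly polynomial multi-switch policy iteration via cycle gating. arXiv:2612.19503, 2026.

[Szabó and Welzl, 2001] T. Szabó and E. Welzl. Unique sink orientations of cubes. In *Proc. FOCS*, 2001.

[Tarski, 1951] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

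[Warren, 1968] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

[Ye, 2011] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4), 2011.

[Zhong and Ye, 2026] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.

[Zwick, 2026] U. Zwick. Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs. arXiv:2607.06334, 2026.
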